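# Orthogonal Matching Pursuit is Instance-Optimal after Exactly $k$ Steps

Claude

*Autonomous unpublished manuscript*

**Abstract**

Orthogonal Matching Pursuit (OMP) builds a $k$-sparse vector in $k$ steps, so one would like to compare its $k$th iterate with the best $k$-term approximation of the signal. With about $k\log N$ random measurements, the known comparisons for arbitrary signals in $\mathbb R^N$ use at least $2k$ steps and lose a fixed factor in the error. We show that for Gaussian matrices both losses can be removed. After exactly $k$ steps, the $\ell_2$ error is at most $1+\varepsilon$ times the best $k$-term error, with probability $1-\eta$, when the number of measurements is of order
$$k\log N+\varepsilon^{-1}k\log(eN/k)+\varepsilon^{-2}k\log(1/\eta).$$
We prove that this order is also necessary. For any random matrix with the usual concentration property, we show that $2k$ steps give the factor $1+\varepsilon$ from $O(\varepsilon^{-1}(k\log(eN/k)+\log(1/\eta)))$ measurements.

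**Key Words:** Compressed sensing, orthogonal matching pursuit, instance optimality in probability, best $k$-term approximation, Brownian motion.

**AMS Subject Classification:** 94A12, 94A20, 41A46, 60J65

## 1 Introduction

In compressed sensing, a signal $x\in\mathbb R^N$ is observed only through $y=\Phi x$, where $\Phi$ is an $n\times N$ matrix with columns $\phi_1,\dots,\phi_N$. A decoder tries to approximate $x$ from $y$. Its error is compared with
$$\sigma_k(x):=\|x_{S^c}\|. \tag{1.1}$$
Here $\|\cdot\|$ is the $\ell_2$ norm, $S$ indexes $k$ entries of $x$ of largest magnitude, and $x_T$ is the vector equal to $x$ on $T$ and to zero elsewhere. An error bound $C_0\sigma_k(x)$ cannot hold for all $x$ at once unless $n$ is comparable to $N$ [5]. One therefore draws $\Phi$ at random and asks that, for each fixed $x$, the bound hold with high probability. This is *instance-optimality in probability*.

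We study the decoder known as Orthogonal Matching Pursuit. It starts from $\Lambda_0=\emptyset$, $x^0=0$, $r^0=y$, and sets
$$j_{t+1}:=\operatorname*{argmax}_j|\langle\phi_j,r^t\rangle|,\qquad \Lambda_{t+1}:=\Lambda_t\cup\{j_{t+1}\}, \tag{1.2}$$
with ties going to the smallest index. The iterate $x^{t+1}$ minimizes $\|y-\Phi z\|$ over vectors $z$ supported on $\Lambda_{t+1}$, and $r^{t+1}:=y-\Phi x^{t+1}$. If $r^t=0$, the algorithm stops and all later iterates equal $x^t$.

No comparison with $\sigma_k(x)$ is possible in fewer than $k$ steps, and after $k$ steps the constant cannot be below one. This leaves two questions: (i) are $k$ steps enough? (ii) how many measurements bring the constant down to $1+\varepsilon$? We answer both for Gaussian matrices. For general random matrices, we answer the second when $2k$ steps are allowed.

## 2 Instance-optimality of OMP: steps, constants and measurements

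We call $\Phi$ *Gaussian* if its entries are independent $\mathcal N(0,1/n)$ variables. Gaussian and Bernoulli matrices have the following property.

**P1:** For each $v\in\mathbb R^N$ and $\delta\in(0,1]$, the inequality $\big|\|\Phi v\|^2-\|v\|^2\big|\le\delta\|v\|^2$ fails with probability at most $b_1e^{-c_1n\delta^2}$.

Tropp and Gilbert [15] proved that, for Gaussian $\Phi$ and $\eta\le 1/2$, a fixed $k$-sparse vector is recovered in $k$ steps with probability at least $1-\eta$ when $n\ge Ck\log(N/\eta)$. Fletcher and Rangan [7] improved the asymptotic constant. For arbitrary vectors, Theorem 5.1 of Cohen, Dahmen and DeVore [4] states that
$$\|x-x^{2k}\|\le(5+146\sqrt2)\,\sigma_k(x) \tag{2.1}$$
with probability at least $1-N^{-\beta}$ when $n\ge a(\beta)k\log N$. Besides P1, it assumes independent columns (P0) and a tail bound for each column (P2). A version with $n\ge C(k\log(N/k)+\log(1/\eta))$ is quoted in [9, Theorem G.1].

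Later work has relied mostly on the Restricted Isometry Property (RIP). Zhang [18] proved stable recovery after a fixed multiple of $k$ steps; see also [6]. Wang and Shim [16] reduced the count for sparse vectors to $\lceil2.8k\rceil$. Livshitz and Temlyakov [11] obtained a multiple close to one for sparse vectors with random coefficients. Xu [17] deduced instance-optimality in probability from Zhang's theorem and asked for the smallest $c_0$ such that $c_0k$ steps suffice.

The RIP alone gives results after exactly $k$ steps only when its constant is of order $k^{-1/2}$ [12, 13]. For Gaussian matrices this takes at least of order $k^2$ rows. Our main result shows that nevertheless $c_0=1$ for these matrices, and determines the number of measurements needed. We assume $N\ge2k$ and put
$$n_*:=k\Big(\log N+\frac{\log(eN/k)}{\varepsilon}+\frac{\log(1/\eta)}{\varepsilon^2}\Big). \tag{2.2}$$

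**Theorem 2.1** *There are absolute constants $a,a',\eta_0>0$ such that the following holds for Gaussian $\Phi$, $0<\varepsilon\le1$ and $0<\eta\le\eta_0$.*

*(i) If $n\ge an_*$, then for each $x\in\mathbb R^N$, with probability at least $1-\eta$,*
$$\|x-x^k\|\le(1+\varepsilon)\sigma_k(x). \tag{2.3}$$

*(ii) If for each $x\in\mathbb R^N$ the bound (2.3) holds with probability at least $1-\eta$, then $n\ge a'n_*$.*

For fixed $\varepsilon$ and $\eta=N^{-\beta}$, the order of $n$ and the probability are those of (2.1), while $2k$ becomes $k$ and $5+146\sqrt2$ becomes $1+\varepsilon$. Our second result strengthens (2.1) for all the matrices considered in [4], and needs neither P0 nor P2.

**Theorem 2.2** *Let $\Phi$ satisfy P1, and let $0<\varepsilon\le1$ and $0<\eta\le1/2$. There is a constant $a$, depending only on $b_1,c_1$, such that for each $x\in\mathbb R^N$,*
$$\|x-x^{2k}\|\le(1+\varepsilon)\sigma_k(x) \tag{2.4}$$
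*with probability at least $1-\eta$, provided that $n\ge a\varepsilon^{-1}(k\log(eN/k)+\log(1/\eta))$.*

These bounds can be compared with what any encoder and decoder can achieve. Price and Woodruff [14] proved that the factor $1+\varepsilon$ requires $n\ge c\varepsilon^{-1}k\log(N/k)$ when $\varepsilon>\sqrt{k\log N/N}$. This order is attained by specially designed systems [8, 10], and by Theorem 2.2 it is attained by OMP. They also proved, under mild restrictions on the parameters, that a $k$-sparse output requires $n\ge ck/\varepsilon^2$. Suppose that these two bounds apply, that $\eta$ is fixed, and that $k\le N^{1-\gamma}$ for a fixed $\gamma>0$. Then Theorem 2.1 shows that $k$ steps of OMP use the optimal order of measurements among all systems with $k$-sparse output.

The difficulty in Theorem 2.1 is dependence. The arguments of [7, 15] use the fact that columns outside the support of $x$ are independent of $y$. For a general signal, every column enters $y$ and can affect the order of the selections. In §4 we describe this dependence exactly, and in §5 and §6 we derive the two parts of the theorem. Theorem 2.2 is proved in §3.

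We write
$$\sigma:=\sigma_k(x),\qquad \rho_t:=\|x_{\Lambda_t^c}\|,\qquad\lambda_t:=\max_j|\langle\phi_j,r^t\rangle|.$$
The letters $c,C$ denote positive constants that may change from line to line. They are absolute, except that they may depend on $b_1,c_1$ where P1 is used. We have $\|x-x^t\|\ge\rho_t$ and
$$\rho_t^2=\sigma^2+\|x_{S\setminus\Lambda_t}\|^2-\|x_{\Lambda_t\setminus S}\|^2. \tag{2.5}$$
If $r^t\ne0$, then $\langle\Phi x,r^t\rangle=\|r^t\|^2$ shows that $\lambda_t>0$, and
$$\|r^t\|^2-\|r^{t+1}\|^2\ge\lambda_t^2/\|\phi_{j_{t+1}}\|^2. \tag{2.6}$$

## 3 Consequences of concentration

Fix $x$. Let $X_T$ be the span of $x$ and the coordinate vectors $e_i$, $i\in T$. We shall use the property
$$|\langle\Phi u,\Phi v\rangle-\langle u,v\rangle|\le\delta\|u\|\|v\|,\qquad u,v\in X_T,\quad|T|\le3k. \tag{3.1}$$
It follows from P1 by the covering argument of [1]. There are at most $(eN/k)^{3k}$ sets $T$, and the unit sphere of each $X_T$ has a $1/4$-net with at most $9^{3k+1}$ points. The norm of a symmetric form is at most twice the largest absolute value of its quadratic form on such a net. Hence (3.1) holds with probability at least $1-\eta$ if
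$$n\ge C\delta^{-2}\big(k\log(eN/k)+\log(1/\eta)\big). \tag{3.2}$$

**Lemma 3.1** *Assume (3.1) with $\delta\le1/2$. If OMP performs $t\le2k$ steps, then:*

*(i) $\|x-x^t\|^2\le\rho_t^2/(1-\delta^2)$ and $\rho_t^2/2\le\|r^t\|^2\le2\rho_t^2$;*

*(ii) $\sum_{i\in T}(|x_i|-\lambda_t)_+^2\le4\delta^2\rho_t^2$ whenever $T\subset\Lambda_t^c$ and $|T|+t\le3k$;*

*(iii) $\big(\sum_{s\le i<t}\lambda_i^2\big)^{1/2}\le\|x_{\Lambda_t\setminus\Lambda_s}\|+7\delta\rho_s$ for $s<t$.*

**Proof:** Let $v=x-x^t$ and $u=v_{\Lambda_t}$. Since $\langle\Phi v,\Phi u\rangle=0$, we have $\|u\|^2=\langle v,u\rangle\le\delta\|v\|\|u\|$. Together with $\|v\|^2=\rho_t^2+\|u\|^2$, this gives the first bound in (i), as well as $\|v\|\le2\rho_t$ and $\|u\|\le2\delta\rho_t$. The bounds on the residual follow from $r^t=\Phi v$ and $\|r^t\|\le\|\Phi x_{\Lambda_t^c}\|$.

Applying (3.1) to $v$ and to vectors supported on $T$ gives $\|(\Phi^{\mathsf T}r^t-x)_T\|\le2\delta\rho_t$, which implies (ii).

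Finally, by (2.6),
$$\sum_{s\le i<t}\lambda_i^2\le(1+\delta)\|\Phi(x^t-x^s)\|^2\le(1+\delta)^2\|x^t-x^s\|^2.$$
The bound on $u$ at times $s$ and $t$ gives $\|x^t-x^s\|\le\|x_{\Lambda_t\setminus\Lambda_s}\|+4\delta\rho_s$, and (iii) follows. □

The next proof counts the selections of small entries, in the spirit of [11]. The missed entries of $S$ are then compensated by entries selected outside $S$, an idea used for Count-Sketch in [14].

**Proof of Theorem 2.2:** We show that (3.1), with $\delta$ below an absolute constant, implies
$$\rho_{2k}^2\le(1+C\delta^2)\sigma^2. \tag{3.3}$$
The theorem then follows from Lemma 3.1(i) and (3.2) with $\delta^2=c\varepsilon$. We may assume that no residual vanishes, since otherwise the recovery is exact by Lemma 3.1(i).

Let $s<2k$. If $|x_i|>2\lambda_s$, then $|x_i|\le2(|x_i|-\lambda_s)$. By Lemma 3.1(ii), such entries of $S\setminus\Lambda_s$ contribute at most $16\delta^2\rho_s^2\le\rho_s^2/2$ to $\rho_s^2$. Thus
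$$\rho_s^2\le2\sigma^2+2\sum_{i\in S,\ |x_i|\le2\lambda_s}x_i^2\le2\sigma^2+8k\lambda_s^2. \tag{3.4}$$
Put $L=|S\setminus\Lambda_{2k}|$. Using Lemma 3.1(ii) again, and assuming $160\delta^2\le1/4$, we get
$$\|x_{S\setminus\Lambda_{2k}}\|^2\le(\sqrt L\lambda_s+2\delta\rho_s)^2\le\tfrac54L\lambda_s^2+20\delta^2\rho_s^2\le\frac{5L+k}4\lambda_s^2+40\delta^2\sigma^2. \tag{3.5}$$

Let $\gamma=10^{-3}$ and $s_0=0$. As long as $s_l<2k$, put $\mu_l=\lambda_{s_l}$ and let $s_{l+1}$ be the first $t\in(s_l,2k)$ with $\lambda_t<(1-\gamma)\mu_l$, or $2k$ if there is none. Let $\mu$ be the last, and smallest, of the $\mu_l$. Let $K$ be a large absolute constant. If $k\mu^2\le K\delta^2\sigma^2$, then (3.3) follows from (2.5) and (3.5). So assume that $k\mu^2>K\delta^2\sigma^2$.

Let $p_l=s_{l+1}-s_l$, and let $q_l$ be the number of $j\in\Lambda_{s_{l+1}}\setminus\Lambda_{s_l}$ with $|x_j|<0.9\mu_l$. Parts (iii) and (ii) of Lemma 3.1 give
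$$(1-\gamma)\mu_l\sqrt{p_l}\le\mu_l\sqrt{p_l-0.19q_l}+9\delta\rho_{s_l}.$$
We square and use $(u+v)^2\le(1+\gamma)u^2+2v^2/\gamma$ to obtain
$$0.19\,q_l\le3\gamma p_l+162\,\delta^2\rho_{s_l}^2/(\gamma\mu_l^2).$$
Since $\mu_{l+1}<(1-\gamma)\mu_l$, summing geometric series in the first bound of (3.4) gives
$$\sum_l\rho_{s_l}^2/\mu_l^2\le\gamma^{-1}(2\sigma^2/\mu^2+8k).$$
Therefore $0.19\sum_lq_l\le6\gamma k+162\gamma^{-2}(2/K+8\delta^2)k$. For $K$ large and $\delta$ small, this yields $\sum_lq_l\le k/10$.

The set $\Lambda_{2k}\setminus S$ has $k+L$ elements, and $L\le k$. Hence
$$\|x_{\Lambda_{2k}\setminus S}\|^2\ge0.81(0.9k+L)\mu^2\ge\frac{5L+k}4\mu^2.$$
Inserting this and (3.5), with $\lambda_s=\mu$, into (2.5) proves (3.3). □

## 4 The correlations for a Gaussian matrix

From now on $\Phi$ is Gaussian. For a fixed set $\Lambda$ with $|\Lambda|<n$, let $r_\Lambda$ be the component of $y$ orthogonal to the columns indexed by $\Lambda$. If $x_{\Lambda^c}\ne0$, then
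$$n\|r_\Lambda\|^2/\|x_{\Lambda^c}\|^2\ \text{ is a }\chi^2\text{ variable with }n-|\Lambda|\text{ degrees of freedom.} \tag{4.1}$$

Fletcher and Rangan [7] found that the correlations of the columns outside the support of $x$ are described by Brownian motions. We show that this remains true for all unselected columns, up to a common multiple of $x$. The proof uses successive Gaussian conditioning, as in [2, 3].

**Lemma 4.1** *Let $m<n$, and let $x$ have more than $m$ nonzero entries. On an enlarged probability space, there are independent standard Brownian motions $W_1,\dots,W_N$ and random scalars $\alpha_0,\dots,\alpha_m$ such that, almost surely,*
$$\langle\phi_i,r^t\rangle=\alpha_tx_i+\xi_i^t,\qquad \xi_i^t:=\frac{W_i(\|r^t\|^2)}{\sqrt n},\qquad i\notin\Lambda_t,\quad t\le m. \tag{4.2}$$
*With $W=(W_1,\dots,W_N)$, the scalars satisfy*
$$\alpha_t\rho_t^2=\|r^t\|^2-n^{-1/2}\langle x_{\Lambda_t^c},W(\|r^t\|^2)\rangle. \tag{4.3}$$

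**Proof:** By (4.1), the residuals $r^0,\dots,r^m$ are almost surely nonzero. Put
$$\tau_t=\|r^t\|^{-2},\qquad v_t=\tau_tr^t,\qquad d_t=v_t-v_{t-1},$$
with $\tau_{-1}=0$ and $v_{-1}=0$. For $s\le t$ we have $\langle r^s,r^t\rangle=\|r^t\|^2$, so $\langle v_s,v_t\rangle=\tau_s$. Thus the $d_t$ are mutually orthogonal, and $\|d_t\|^2=\tau_t-\tau_{t-1}>0$.

Let $Q_t$ be the orthogonal projector onto $\{d_0,\dots,d_{t-1}\}^\perp$, and $R_t$ the one onto $X_{\Lambda_t}^\perp$. Let $\mathcal F_t$ be the $\sigma$-algebra generated by $y$ and by $\Phi^{\mathsf T}d_s$, $j_{s+1}$, $\phi_{j_{s+1}}$ for $s<t$. It determines $d_0,\dots,d_t$, the projector $R_t$, and $\Phi(I-R_t)$.

We claim that, given $\mathcal F_t$, the matrix $Q_t\Phi R_t$ has the law of $Q_tGR_t$, where $G$ is an independent copy of $\Phi$. For $t=0$, this is the independence of $\Phi R_0$ and $\Phi x$. Assume the claim for some $t<m$. The two terms in
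$$Q_t\Phi R_t=(Q_t-Q_{t+1})\Phi R_t+Q_{t+1}\Phi R_t$$
are conditionally independent. Given $\mathcal F_t$, revealing the first is equivalent to revealing $\Phi^{\mathsf T}d_t$. This determines $\Phi^{\mathsf T}r^t$, and hence $j_{t+1}$ and $R_{t+1}$. After this further conditioning, the second term splits into the independent parts
$$Q_{t+1}\Phi(R_t-R_{t+1})\qquad\text{and}\qquad Q_{t+1}\Phi R_{t+1}.$$
The matrices $(I-Q_{t+1})\Phi$ and $\Phi(I-R_t)$ are now known, and $R_t-R_{t+1}$ projects onto the span of $R_te_{j_{t+1}}$. So revealing the first part is equivalent to revealing $\phi_{j_{t+1}}$. The law of the second part is unaffected, which proves the claim.

Take standard Gaussian vectors $g_0,\dots,g_m$ in $\mathbb R^N$, independent of each other and of $\Phi$, and set
$$Y_t=\sqrt n\,R_t\Phi^{\mathsf T}d_t+\|d_t\|(I-R_t)g_t.$$
Since $Q_td_t=d_t$, the claim shows that $Y_t$ has law $\mathcal N(0,(\tau_t-\tau_{t-1})I)$ given $\mathcal F_t$ and $g_0,\dots,g_{t-1}$. Define $B(0)=0$ and $B(\tau_t)=Y_0+\dots+Y_t$. Interpolate by independent Brownian bridges, scaled to the intervals, and continue after $\tau_m$ with an independent Brownian motion.

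Let $\mathcal G_t$ be generated by $\mathcal F_t$ and by the vectors $g_s$ and the bridges with index $s<t$. Given $\mathcal G_t$, the length of $[\tau_{t-1},\tau_t]$ is known, and the increments of $B$ on this interval are Brownian. For $t<m$ these increments are $\mathcal G_{t+1}$-measurable. By backward induction from $t=m$, the process $B(\tau_{t-1}+\cdot)-B(\tau_{t-1})$ is a standard Brownian motion in $\mathbb R^N$ independent of $\mathcal G_t$. In particular, $B$ is a standard Brownian motion. By time inversion, so is $W(u):=uB(1/u)$.

By construction, $\sqrt n\,\Phi^{\mathsf T}d_s-Y_s\in X_{\Lambda_s}$. Summing over $s\le t$ and multiplying by $\|r^t\|^2/\sqrt n$, we get
$$\Phi^{\mathsf T}r^t-n^{-1/2}W(\|r^t\|^2)\in X_{\Lambda_t},$$
which is (4.2). Multiplying (4.2) by $x_i$ and summing over $i\notin\Lambda_t$ gives (4.3). □

The times $\|r^t\|^2$ and the sets $\Lambda_t$ depend on $W$, so we shall only use bounds that are uniform in them. Let $W_i^*(u)=\sup_{v\le u}|W_i(v)|$. The reflection principle gives
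$$\mathbb P\big(W_i^*(u)>s\sqrt u\big)\le2e^{-s^2/2},\qquad \mathbb E\,e^{W_i^*(u)^2/(4u)}\le3,\qquad\mathbb E\,W_i^*(u)^2\le4u. \tag{4.4}$$

## 5 Instance-optimality after $k$ steps

We now prove Theorem 2.1(i). The case $\sigma=0$ is the theorem of Tropp and Gilbert quoted in §2. We therefore assume $\sigma>0$ and apply Lemma 4.1 with $m=k$. Put $\ell=\log(1/\eta)\ge1$ and $\kappa=\sqrt{k\ell/n}$. The assumption $n\ge an_*$ gives
$$\kappa\le\frac\varepsilon{\sqrt a},\qquad\frac{k\log(eN/k)+\ell}n\le\frac\varepsilon a,\qquad\frac nk\ge a\log(N/\eta). \tag{5.1}$$
We define deterministic times $u_j$ and independent variables $Z_j$ by
$$u_j=8(\sqrt k|x_j|+\sigma)^2,\qquad Z_j=W_j^*(u_j)/\sqrt{u_j}.$$

**Lemma 5.1** *If $a$ is large enough, then with probability at least $1-\eta$ all of the following hold:*

*(i) property (3.1), with $\delta^2=C\varepsilon/a\le1/4$;*

*(ii) $|\langle x_{\Lambda^c},W(u)\rangle|\le\frac14\sqrt n\,\|x_{\Lambda^c}\|^2$ for all $|\Lambda|\le k$ and $u\le2\|x_{\Lambda^c}\|^2$;*

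*(iii) $W_i^*(2\|x_{\Lambda^c}\|^2)\le\frac1{16}\sqrt{n/k}\,\|x_{\Lambda^c}\|$ for all $|\Lambda|\le k$ and all $i$;*

*(iv) $\sum_{j\notin S}x_j^2Z_j^2\le C\ell\sigma^2$;*

*(v) $\sum_{j\in T}Z_j^2\le C(k\log(eN/k)+\ell)$ for all $|T|\le k$;*

*(vi) $\sum_{i\in T}W_i^*(u)^2\le Cu\,\ell\,p\log(ek/p)$ for all $T\subset S$ with $|T|=p\ge1$ and all $u\in[\sigma^2,20k\sigma^2]$.*

**Proof:** We check that each statement fails with probability at most $\eta/6$. For (i), use (3.2) and (5.1). For (ii), the failure probability is at most $2(eN/k)^ke^{-n/64}$ by (4.4).

For (iii), note that $\|x_{\Lambda^c}\|^2\in[z^2,Nz^2]$, where $z=\max_{i\notin\Lambda}|x_i|$ is one of the $k+1$ largest magnitudes of the entries of $x$. So there is a deterministic set of at most $(k+1)\lceil\log_2N\rceil\le N^2$ numbers $u$ whose intervals $[u/2,u]$ cover all the values $2\|x_{\Lambda^c}\|^2$. It suffices that $W_i^*(u)\le\frac1{32}\sqrt{nu/k}$ for these $u$ and all $i$. This fails with probability at most $2N^3e^{-n/(2048k)}$.

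For (iv), convexity and (4.4) give $\mathbb E\exp\big(\sum_{j\notin S}x_j^2Z_j^2/(4\sigma^2)\big)\le3$, and we apply Markov's inequality.

For (v), independence gives $\mathbb P(\sum_{j\in T}Z_j^2>s)\le3^{|T|}e^{-s/4}$, and we sum over the at most $(eN/k)^k$ sets $T$.

For (vi), at the cost of a factor two, it suffices to treat the at most $6k$ values $u=2^q\sigma^2$ with $0\le q\le\lceil\log_2(20k)\rceil$. For given $u$ and $p$, the failure probability is at most
$$(3ek/p)^p\,e^{-C\ell p\log(ek/p)/4}\le(ek)^{-(C/4-3)\ell},$$
because $p\log(ek/p)\ge\log(ek)$. We sum over the at most $6k^2$ pairs $(u,p)$ and take $C$ large. □

We work on this event for the rest of the section. By (4.3), Lemma 3.1(i) and Lemma 5.1(ii), we have $\alpha_t\ge1/4$. So if $t<k$ and $j=j_{t+1}$, the selection rule and (4.2) give
$$|x_i|\le|x_j|+4|\xi_j^t|+4|\xi_i^t|,\qquad i\notin\Lambda_t. \tag{5.2}$$
Let $M_t=\max_{i\notin\Lambda_t}|x_i|$. We have $\rho_t\le\sqrt kM_t+\sigma$, and Lemma 5.1(iii) gives $|\xi_i^t|\le\rho_t/(16\sqrt k)$. Inserting these bounds into (5.2), we find
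$$M_t\le2|x_j|+\sigma/\sqrt k. \tag{5.3}$$
It follows that $\|r^t\|^2\le2\rho_t^2\le u_j$. Thus, whenever $j$ is selected, its noise term at that moment satisfies
$$|\xi_j^t|\le3Z_j(\sqrt k|x_j|+\sigma)/\sqrt n. \tag{5.4}$$

Inequality (5.3) already gives instance-optimality with some fixed constant. To reach $1+\varepsilon$ without an extra logarithmic factor, we follow the root mean square of the unselected entries of $S$ as the algorithm proceeds.

**Lemma 5.2** *Suppose that $L:=|S\setminus\Lambda_k|\ge1$, and let $\theta=\|x_{S\setminus\Lambda_k}\|/\sqrt L$. If $t<k$ and $j=j_{t+1}\notin S$, then*
$$\theta\le|x_j|+4|\xi_j^t|+C\kappa\big(|x_j|+\sigma/\sqrt L\big). \tag{5.5}$$

**Proof:** For $t\le s\le k$, let $U_s=S\setminus\Lambda_s$ and $m_s=|U_s|\ge L$. Let $\theta_s$ and $\nu_s$ be the root mean squares of $x_i$ and of $\xi_i^s$ over $i\in U_s$. Then $\theta_s>0$ and $\theta_k=\theta$. By (5.2) and the triangle inequality,
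$$\theta_s\le|x_{j_{s+1}}|+4|\xi^s_{j_{s+1}}|+4\nu_s,\qquad s<k. \tag{5.6}$$

If $j_{s+1}\notin S$, then $\theta_{s+1}=\theta_s$. If $i=j_{s+1}\in S$, then $m_s\ge2$ and
$$2\theta_s(\theta_{s+1}-\theta_s)\le\theta_{s+1}^2-\theta_s^2=\frac{\theta_s^2-x_i^2}{m_s-1}\le\frac{2\theta_s(\theta_s-|x_i|)}{m_s-1}.$$
In that case (5.6) gives
$$\theta_{s+1}-\theta_s\le\frac8{m_s}\big(|\xi_i^s|+\nu_s\big). \tag{5.7}$$

We divide the times $t,\dots,k-1$ into consecutive blocks. A block that starts at $s_0$, with $p=m_{s_0}$, continues as long as $m_s>p/2$. Since $j\notin S$, we have $|x_j|\le\sigma$, and so $M_t\le3\sigma$ by (5.3). Throughout the block,
$$\|r^s\|^2\le u:=2(pM_t^2+\sigma^2)\le20k\sigma^2.$$
Let $w$ be the root mean square of $W_i^*(u)/\sqrt n$ over $i\in U_{s_0}$. Lemma 5.1(vi) and $p\ge L$ give
$$w\le C\kappa\Big(M_t+\frac\sigma{\sqrt L}\Big)\Big(\frac pk\log\frac{ek}p\Big)^{1/2}\le C\kappa\Big(M_t+\frac\sigma{\sqrt L}\Big)\Big(\frac pk\Big)^{1/4}. \tag{5.8}$$

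Within the block we have $\nu_s\le\sqrt2\,w$. The indices of $S$ selected during the block are distinct elements of $U_{s_0}$. So there are at most $p$ of them, and their terms $|\xi_i^s|$ add up to at most $pw$. By (5.7), $\theta_s$ increases over the block by at most $16(1+\sqrt2)w$.

The value of $p$ is at least halved from each block to the next, so the bounds (5.8) are dominated by a geometric series. Using also $\nu_t\le\sqrt2\,w$ in the first block, we obtain
$$\theta_k-\theta_t+4\nu_t\le C\kappa\big(M_t+\sigma/\sqrt L\big).$$
Adding (5.6) for $s=t$ and using (5.3) with $L\le k$ proves (5.5). □

**Proof of Theorem 2.1(i):** If $\Lambda_k=S$, then $\rho_k=\sigma$. Otherwise let $J=\Lambda_k\setminus S$, which has $L\geq1$ elements. By (5.4) and (5.5), each $j\in J$ satisfies $\theta\le|x_j|+f_j+g_j$, where
$$f_j=C\Big(\sqrt{k/n}\,|x_j|Z_j+\kappa|x_j|+\kappa\sigma/\sqrt L\Big),\qquad g_j=12\,\sigma Z_j/\sqrt n.$$
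Parts (iv) and (v) of Lemma 5.1, with (5.1), give
$$\sum_{j\in J}f_j^2\le C\kappa^2\sigma^2,\qquad\sum_{j\in J}g_j^2\le C\varepsilon\sigma^2/a.$$
By the Cauchy–Schwarz inequality, $\sum_{j\in J}|x_j|f_j\le C\kappa\sigma^2$ and
$$\sum_{j\in J}|x_j|g_j\le12\,\sigma\sqrt{k/n}\,\Big(\sum_{j\notin S}x_j^2Z_j^2\Big)^{1/2}\le C\kappa\sigma^2.$$
Therefore, by (2.5),
$$\rho_k^2-\sigma^2=\sum_{j\in J}(\theta^2-x_j^2)\le C(\kappa+\kappa^2+\varepsilon/a)\sigma^2\le C\varepsilon\sigma^2/\sqrt a.$$
In both cases, Lemma 3.1(i) yields
$$\|x-x^k\|^2\le\frac{1+C\varepsilon/\sqrt a}{1-C\varepsilon/a}\,\sigma^2.$$
The constants $C$ do not depend on $a$, so (2.3) holds for $a$ large enough. □

## 6 Necessity of the number of measurements

We use two elementary facts.

**(A)** For each $K$ there is a $D\geq1$ such that a $\chi^2$ variable with between $n/2$ and $n$ degrees of freedom lies outside $[n/D,Dn]$ with probability at most $e^{-Kn}$. Indeed, exponential moments bound this probability by $2^{n/2}e^{-Dn/4}+e^n(1+2D)^{-n/4}$.

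**(B)** Fix $0<u'<u''$. For $s\ge0$, a standard Brownian motion stays above $s$ on $[u',u'']$ with probability at least $e^{-C(1+s^2)}$, where $C$ depends only on $u',u''$. Indeed, it suffices that it exceed $s+1$ at time $u'$ and then stay within distance one of that value until time $u''$.

**Proof of Theorem 2.1(ii):** Assume that (2.3) holds with probability at least $1-\eta$ for each $x$. Then $n\ge k$, since OMP selects at most $n$ columns and must recover vectors with $k$ nonzero entries. We test one signal for each term of (2.2). In each case $S=\{1,\dots,k\}$, and we examine the first $h=\lceil k/2\rceil$ selections. These are made at times $t<k/2$.

*First signal.* Let $x$ be the indicator of $S$. Run OMP using only the columns in $S$, and denote its residuals and maximal correlations by $\tilde r^t$ and $\tilde\lambda_t$. Use (4.1), (A) and a union bound over the at most $2^n$ subsets of $S$. They give an absolute $D$ such that, with probability at least $1/2$,
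$$\|y\|^2\le Dk,\qquad\|\phi_i\|^2\le D\quad(i\in S),\qquad\|\tilde r^t\|^2\ge k/(2D)\quad(t<h).$$
On this event, (2.6) gives $\sum_{t<h}\tilde\lambda_t^2\le D^2k$. Hence $\tilde\lambda_t\le C\|\tilde r^t\|/\sqrt k$ for some $t<h$. We take the first such $t$, which depends only on the columns in $S$.

Exact recovery in $k$ steps forces OMP to agree with this restricted run. In particular, $|\langle\phi_j,\tilde r^t\rangle|\le\tilde\lambda_t$ for all $j>k$. Given the columns in $S$, these $N-k\ge N/2$ inequalities are independent, and each fails with probability at least $p=e^{-Cn/k}$. Thus $\eta\ge\frac12(1-e^{-pN/2})$. For $\eta\le1/64$ this gives $p\le8\eta/N$, and so
$$n\ge ck\log(N/\eta). \tag{6.1}$$
This proves the assertion when $\varepsilon$ exceeds any fixed constant. We may therefore assume that $\varepsilon$ is small. By decreasing $\eta_0$, we may also assume that $n/k$ is large.

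*Second signal.* Let $x_i=1$ for $i\le k$, $x_{k+1}=1-\varepsilon$, and $x_i=0$ otherwise. Since $(1+\varepsilon)\sigma<1$, the bound (2.3) forces $\Lambda_k=S$. We apply Lemma 4.1 with $m=h-1$.

By (4.1) and (4.4), the inequalities $\frac12\|x_{\Lambda^c}\|^2\le\|r_\Lambda\|^2\le2\|x_{\Lambda^c}\|^2$ and those of Lemma 5.1(ii) hold for all $\Lambda\subset S$, except with probability at most $4\cdot2^ke^{-cn}$. As $n/k$ is large, this is at most $e^{-c'n}$. Outside the exceptional event, (4.3) shows that
$$k/4\le\|r^t\|^2\le4k,\qquad0\le\alpha_t\le3,\qquad\text{whenever }t<h\text{ and }\Lambda_t\subset S. \tag{6.2}$$
Consider also the event
$$\sum_{i\le k}W_i^*(4k)^2\le32k^2,\qquad W_{k+1}\ge9\sqrt k+3\varepsilon\sqrt n\ \text{ on }[k/4,4k]. \tag{6.3}$$
The first condition has probability at least $1/2$ by (4.4) and Markov's inequality. By independence, Brownian scaling and (B), the event (6.3) has probability at least $e^{-C(1+\varepsilon^2n/k)}$.

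Suppose that (6.2), (6.3) and $\Lambda_k=S$ all hold. For $t<h$ and $j=j_{t+1}$, the selection rule gives
$$\alpha_t+|\xi_j^t|\ge\alpha_t(1-\varepsilon)+\xi_{k+1}^t\ge\alpha_t+9\sqrt{k/n}.$$
So $W_j^*(4k)^2\ge81k$ for at least $k/2$ indices $j\le k$, which contradicts (6.3). Therefore
$$\eta+e^{-c'n}\ge e^{-C(1+\varepsilon^2n/k)}.$$
Since $\varepsilon$ is small and $n$ is large, $e^{-c'n}$ is at most half of the right side. For $\eta_0$ small enough, we conclude that
$$n\ge ck\varepsilon^{-2}\log(1/\eta). \tag{6.4}$$

*Third signal.* Put $\Gamma=\log(eN/k)$. It remains to show that $n\ge ck\Gamma/\varepsilon$. By (6.4), we may assume that $\Gamma\ge A/\varepsilon$, where $A$ is a large absolute constant. Then $N/k\ge\Gamma\ge2/\varepsilon$, so $1/(N-k)\le\varepsilon/k$. Let
$$x_i=\sqrt{13\varepsilon/k}\quad(i\le k),\qquad x_i=(N-k)^{-1/2}\quad(i>k).$$
We have $\sigma=1$ and $1\le\rho_t^2\le14$ for $t\le k$. If $|\Lambda_k\setminus S|\ge k/4$, then (2.5) gives $\rho_k^2\ge1+3\varepsilon>(1+\varepsilon)^2$, so (2.3) fails.

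By (6.1), there are at most $N^k\le e^{Cn}$ sets of size below $k/2$. Apply Lemma 4.1 with $m=h-1$, and take a union bound over these sets in (4.1), (A) and (4.4). In view of (4.3), there is an absolute $D$ such that, with probability at least $0.9$,
$$\|r^t\|^2\in I:=[1/D,14D],\qquad|\alpha_t|\le D,\qquad t<h. \tag{6.5}$$

Let $s=c\sqrt\Gamma$, with $c$ so small that a Brownian motion stays above $s$ on $I$ with probability at least $e^{-C-\Gamma/2}$. This is possible by (B). For $A$ large, each of the following has probability at least $0.9$:

- At least $k$ indices $i>k$ satisfy $W_i\ge s$ on $I$. Their number is binomial with mean at least $\frac12ke^{\Gamma/2-C-1}\ge40k$, and Chebyshev's inequality applies.
- Fewer than $k/4$ indices $i\le k$ satisfy $W_i^*(14D)\ge s/2$. Their expected number is at most $224Dk/s^2\le k/40$, and Markov's inequality applies.

Suppose that $D\sqrt{13\varepsilon/k}\le s/(4\sqrt n)$, and that these two events and (6.5) hold. Then $|\alpha_tx_i|\le s/(4\sqrt n)$ for all $i$ and all $t<h$. At each such time, some unselected index $i>k$ has correlation at least $3s/(4\sqrt n)$. The selected index $j$ must therefore satisfy $W_j^*(14D)\ge s/2$. So fewer than $k/4$ of the first $h$ selections lie in $S$, and more than $k/4$ lie outside it.

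Hence (2.3) fails with probability at least $0.7$, a contradiction. It follows that $D\sqrt{13\varepsilon/k}>s/(4\sqrt n)$, that is, $n\ge ck\Gamma/\varepsilon$. Together with (6.1) and (6.4), this gives $n\ge a'n_*$. □

We close by observing that P1 alone cannot replace the Gaussian assumption in Theorem 2.1(i). Let $k<n\le k^2/4$, take independent random signs $s_1,\dots,s_k$, and set
$$\phi_i=\Big(1-\frac{s_i}{2n}\Big)e_i\quad(i\le k),\qquad\phi_{k+1}=\frac1{\sqrt n}\sum_{i\le k}s_ie_i+\sqrt{1-k/n}\;e_{k+1}.$$
For $v$ supported on the first $k+1$ coordinates,
$$\|\Phi v\|^2-\|v\|^2=\frac{2v_{k+1}}{\sqrt n}\sum_{i\le k}s_iv_i+O(\|v\|^2/n).$$
Hoeffding's inequality gives P1 with absolute constants, and P1 persists when independent Gaussian columns are appended.

Let $x$ be the indicator of $\{1,\dots,k\}$. As long as OMP selects correctly, it takes the indices with $s_i=-1$ first. With probability at least $1/2$, at least $k/2\ge\sqrt n$ indices then remain. In that case $\phi_{k+1}$ has a larger correlation than any of them, and $x^k\ne x$.

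The columns in this example are dependent. Whether Theorem 2.1(i) extends to Bernoulli matrices, or to all matrices satisfying P0, P1 and P2, is not settled by our arguments.
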